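# A Short Convergence Proof for Parameter-Agnostic Error Feedback With Hessian-Corrected Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback lets distributed optimization methods send compressed messages, and Hessian-corrected momentum lowers their gradient noise. Sadiev et al. combined the two with normalized steps and obtained $\tilde{\mathcal O}(\varepsilon^{-3})$ complexity with stepsizes that need no problem parameters. We give a short, self-contained proof of their theorem. It rests on one lemma, proved by a one-line induction, which shows that the momentum is accurate and moves slowly. The lemma applies to every client and to their average, so no Lyapunov function or unrolled recursion is needed. The algorithm is unchanged, no assumption is added, and all constants are explicit.

## 1. Introduction

Communication is often the most expensive part of training a model on many machines. EF21 [4] reduces this cost by letting each client send only a compressed correction to a stored vector. With momentum it tolerates small batches [5], and with normalization it needs less stepsize tuning [6].

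Sadiev et al. [1] added a Hessian-vector correction to the momentum and called the resulting method ‖EF21-SGDM-HES‖. Their main result [1, Theorem 2] is a rate of $\mathcal O(\log T/T^{1/3})$. The bound has two finer features. The noise in its logarithmic terms is divided by $\sqrt n$, where $n$ is the number of clients. The compressor affects only the terms without a logarithm.

Their proof follows three errors separately. A Lyapunov function couples the compression error to the local momentum errors. The error of the averaged momentum is expanded over the whole history, which leads to sums of products of time-varying coefficients. It is natural to ask:

*Does the full theorem follow from a single estimate on the momentum?*

We show that it does. Normalization bounds the length of each step whatever the compressor returns, so the momentum can be analyzed first, with no reference to compression or descent. The compression error then satisfies a scalar recursion with a known input.

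## 2. Preliminaries

**Problem formulation.** The task is to make $\mathbb E\|\nabla f(x)\|$ small for
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x;\xi)],\qquad x\in\mathbb R^d,$$
where only client $i$ can sample from $\mathcal D_i$.

**Assumptions.** We work under three conditions.

**Assumption 1** *Each $f_i$ is twice differentiable with $L_i$-Lipschitz gradient, $\nabla f$ is $L$-Lipschitz, and $f^{\inf}=\inf f>-\infty$. We write $\bar L=\frac1n\sum_{i=1}^n L_i$.*

**Assumption 2** *The stochastic gradients and Hessians are unbiased, and for all $x,s\in\mathbb R^d$,*
$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_g^2,\qquad \mathbb E\|(\nabla^2 f_i(x;\xi)-\nabla^2 f_i(x))s\|^2\le\sigma_h^2\|s\|^2 .$$

**Assumption 3** *For some $\alpha\in(0,1]$, every compressor satisfies $\mathbb E\|\mathcal C(w)-w\|^2\le(1-\alpha)\|w\|^2$ for all $w\in\mathbb R^d$.*

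These follow from the assumptions of [1]. The variance bounds printed there are centered at $\nabla f$ and $\nabla^2 f$, and the second uses a matrix norm. They imply Assumption 2, because the mean of a random vector minimizes its mean squared deviation. As in the analysis of [1], every round uses fresh randomness, and samples are independent across clients.

## 3. New proof and upper bounds

We analyze the method of [1] with its original schedule
$$\gamma_t=\gamma_0\Big(\frac1{t+1}\Big)^{2/3},\qquad \eta_t=\Big(\frac2{t+2}\Big)^{2/3},\qquad \gamma_0>0 .$$

**Algorithm 1** (‖EF21-SGDM-HES‖ [1]). Fix $x^0$. Client $i$ sets $v_i^0=g_i^0$ to the mean of $B_{\rm init}\ge1$ stochastic gradients at $x^0$. For $t=0,1,\dots$, let $g^t=\frac1n\sum_{i=1}^n g_i^t$, draw $q_t\sim U([0,1])$ independently of the samples, and compute
$$x^{t+1}=x^t-\gamma_t\frac{g^t}{\|g^t\|},\qquad \hat x^{t+1}=x^t+q_t(x^{t+1}-x^t), \tag{1}$$
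$$v_i^{t+1}=(1-\eta_t)\Big(v_i^t+\nabla^2f_i(\hat x^{t+1};\hat\xi_i^{t+1})(x^{t+1}-x^t)\Big)+\eta_t\nabla f_i(x^{t+1};\xi_i^{t+1}), \tag{2}$$
$$g_i^{t+1}=g_i^t+\mathcal C_i^{t+1}(v_i^{t+1}-g_i^t). \tag{3}$$
If $g^t=0$, take $g^t/\|g^t\|=0$. The output $\tilde x_T$ equals $x^t$, $0\le t<T$, with probability proportional to $\gamma_t$.

Put $\Delta_0=f(x^0)-f^{\inf}$, $\rho=\sqrt{1-\alpha}$, $\kappa=\rho/(1-\rho)$, and
$$M_0=\frac{\sigma_g}{\sqrt n}+\gamma_0\Big(\frac{\sigma_h}{\sqrt n}+L\Big),\qquad \bar M=\sigma_g+\gamma_0(\sigma_h+\bar L).$$

**Theorem 1** *Under Assumptions 1–3, for every $\gamma_0>0$ and $T\ge1$,*
$$\mathbb E\|\nabla f(\tilde x_T)\|\le\frac{\Delta_0/\gamma_0+\gamma_0L+3M_0(1+\log T)+10\kappa\bar M}{T^{1/3}}. \tag{4}$$

Hence $T=\tilde{\mathcal O}(\varepsilon^{-3})$ rounds give an $\varepsilon$-stationary point. We also recover the original bound term by term.

**Corollary 2 (Theorem 2 of [1])** *In the same setting, for any $V_0\ge\Delta_0$, and with $D_1=1$ and $D_2=4$,*
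$$\begin{aligned}\mathbb E\|\nabla f(\tilde x_T)\|\le{}&\frac{\mathbb E[V_0]}{\gamma_0T^{1/3}}+8D_1\gamma_0\Big(\frac{\sigma_h}{\sqrt n}+L\Big)\frac{\log T}{T^{1/3}}+2D_2\frac{\sigma_g}{\sqrt n}\frac{\log T}{T^{1/3}}\\&+3\gamma_0\Big(\frac L2+4\kappa(\sigma_h+\bar L)\Big)\frac1{T^{1/3}}+\frac{24\kappa\sigma_g}{T^{1/3}}.\end{aligned}$$

In [1], $V_0$ is $\Delta_0$ plus a nonnegative term, and the constants $D_1,D_2$ are left unspecified. The symbol $\sigma_n$ in the statement there stands for $\sigma_h$, as its proof shows.

Appendix D contains the complete proofs. Table 1 shows what replaces each part of the original argument.

Table 1: Ingredients of the two proofs.

| Quantity | Proof in [1] | This proof |
|---|---|---|
| Local momentum error | First-moment recursion (Lemma 5) | One induction, (7) |
| Averaged momentum error | Expansion over all past rounds (Lemma 8) | The same induction |
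| Momentum increment | Separate five-term expansion (Lemma 4) | Read off from identity (6) |
| Coupling of errors | Lyapunov function with two time-varying weights (Lemma 7, following Lemma 6) | Not needed |
| Sums of products $\prod_\tau(1-\eta_\tau)$ | Two estimates, stated without proof | Do not arise |
| Compressor contraction, normalized descent | Standard | Standard, proved below |

## 4. Conclusion

The guarantee for ‖EF21-SGDM-HES‖ comes from two properties of its momentum: the error is $\mathcal O(\sqrt{\eta_t})$ and the increments are $\mathcal O(\eta_t)$. The first, applied to the average, gives the logarithmic term and its factor $1/\sqrt n$. The second, applied to each client, shows that compression costs no logarithm. Both follow from one identity.

## Appendix A. Related work

**Error feedback.** The one-step contraction of the compression error is the basic estimate for EF21 [4]. Its unsquared form appears in [1, 6]. The theorem of [1] reappears as Theorem 3 of [2], on which a chapter of [3] is based. That version calls the method ‖EF21-RHM‖, uses the stepsize $\gamma_0\eta_t$, and again states its bound through $V_0$. Our step-by-step comparison is with the proof in [1], and Remark 4 compares with the statement in [2].

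**Normalization.** The descent inequality for normalized steps goes back to Cutkosky and Mehta [7]. We use the form in [1, Lemma 3] and reprove it.

**Momentum.** Identity (6) is the usual error recursion for STORM-type estimators [8]. Hessian corrections are studied in [9, 10, 11], with a random evaluation point in [9, 11]. The closest precedent for the first half of our lemma is Zhang et al. [9, Lemma 2]. They prove a mean squared error of $\mathcal O(t^{-a})$ for a single-machine Frank–Wolfe method whose steps and momentum parameters are of order $t^{-a}$. Dahan and Levy [12] obtain such a bound for parameters of order $1/t$. Treating scalar recursions of this type by comparison is classical [14].

**Compressing a slowly moving estimator.** The fact that momentum damps the input of the compressor underlies [5] and [1, Lemma 4]. Iosub and Levy [13] use the small increments of a corrected momentum for convex problems with unbiased compressors and periodic uncompressed rounds.

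## Appendix B. Our contributions

The individual tools have the precedents listed above. What we add is the following.

- **One lemma for all errors.** We treat the average as one more client and obtain the increment bound from the same identity as the error bound. This removes the Lyapunov function and the separate analysis of the average.
- **No product estimates.** The inequality $(1-\eta_t)\eta_{t-1}\le\eta_t$ closes the induction with constant one from the first round.
- **Explicit constants.** We give values for $D_1$ and $D_2$, and replace $V_0$ by $\Delta_0$. The compression coefficients $12$ and $24$ both become $10$.

## Appendix C. Technical Lemmas

**Basic Facts.** Let $\mathbb E_t$ denote expectation conditional on everything computed up to and including $g^t$. This history determines $x^{t+1}$, and $\|x^{t+1}-x^t\|\le\gamma_t$. Write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. This is a norm, and it is at least $\mathbb E\|X\|$. We use three textbook facts.

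(a) If $X$ is determined by the history and $\mathbb E_tZ=0$, then $\mathbb E\|X+Z\|^2=\mathbb E\|X\|^2+\mathbb E\|Z\|^2$. In particular, $\|Y-\mathbb E_tY\|_{\rm rms}\le\|Y\|_{\rm rms}$.

(b) The mean of $n$ independent centered vectors with second moments at most $\sigma^2$ has second moment at most $\sigma^2/n$.

(c) If $F$ is twice differentiable with $\ell$-Lipschitz gradient, then $\|\nabla^2F(x)s\|\le\ell\|s\|$,
$$\nabla F(x+s)-\nabla F(x)=\int_0^1\nabla^2F(x+qs)s\,dq,\qquad F(x+s)\le F(x)+\langle\nabla F(x),s\rangle+\frac\ell2\|s\|^2 .$$

**The schedule.** Set $\eta_{-1}=1$. For all $t\ge0$,
$$\gamma_t\le\gamma_0\eta_t\qquad\text{and}\qquad(1-\eta_t)\eta_{t-1}\le\eta_t. \tag{5}$$
The first inequality follows from $\frac1{t+1}\le\frac2{t+2}$. The second is trivial for $t=0$. For $t\ge1$ it follows from $\eta_t/\eta_{t-1}=\big(\frac{t+1}{t+2}\big)^{2/3}\ge1-\frac1{t+2}\ge1-\eta_t$.

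## Appendix D. Upper Bounds

**The average as client 0.** Put $f_0=f$, $L_0=L$ and $v_0^t=\frac1n\sum_{i=1}^nv_i^t$. Update (2) is linear, and all clients query the same points. So $v_0^t$ also follows (2), with the averaged stochastic gradient and Hessian as its oracles. By (b), these oracles satisfy Assumption 2 for $f_0$ with noise levels $\sigma_g/\sqrt n$ and $\sigma_h/\sqrt n$.

For $i\ge1$, let $M_i=\sigma_g+\gamma_0(\sigma_h+L_i)$, so that $\bar M=\frac1n\sum_{i=1}^nM_i$. The constant $M_0$ is this same expression for client $0$.

**Lemma 3 (The momentum is accurate and moves slowly)** *Under Assumptions 1 and 2, for all $i\in\{0,1,\dots,n\}$ and $t\ge0$,*
$$\|v_i^t-\nabla f_i(x^t)\|_{\rm rms}\le M_i\sqrt{\eta_{t-1}},\qquad\|v_i^{t+1}-v_i^t\|_{\rm rms}\le3M_i\eta_t .$$

**Proof** Fix $i$. Within this proof, $\sigma_g$ and $\sigma_h$ are the noise levels of that client. Let
$$e^t=v_i^t-\nabla f_i(x^t),\qquad\delta=\nabla f_i(x^{t+1})-\nabla f_i(x^t),$$
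and let $h$ be the Hessian-vector product in (2). Averaging over the Hessian sample and then over $q_t$ gives $\mathbb E_th=\delta$, by (c). Therefore (a), Assumption 2 and (c) give
$$\|h-\delta\|_{\rm rms}\le\|h\|_{\rm rms}\le(\sigma_h+L_i)\gamma_t .$$
Subtracting $\nabla f_i(x^{t+1})$ from (2) yields
$$e^{t+1}=(1-\eta_t)e^t+z,\qquad z=\eta_t\big(\nabla f_i(x^{t+1};\xi_i^{t+1})-\nabla f_i(x^{t+1})\big)+(1-\eta_t)(h-\delta). \tag{6}$$
Here $\mathbb E_tz=0$, and $\|z\|_{\rm rms}\le\eta_t\sigma_g+(\sigma_h+L_i)\gamma_t\le M_i\eta_t$ by (5).

The first claim holds at $t=0$, since $\|e^0\|_{\rm rms}\le\sigma_g\le M_i$. If it holds at $t$, then by (a) and (5),
$$\mathbb E\|e^{t+1}\|^2\le M_i^2\big[(1-\eta_t)^2\eta_{t-1}+\eta_t^2\big]\le M_i^2\big[(1-\eta_t)\eta_t+\eta_t^2\big]=M_i^2\eta_t. \tag{7}$$

For the second claim, (6) gives $v_i^{t+1}-v_i^t=\delta+z-\eta_te^t$. Each of the three terms has rms norm at most $M_i\eta_t$, because $\|\delta\|\le L_i\gamma_0\eta_t$ and $\|e^t\|_{\rm rms}\le M_i$. ■

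### D.1. Proof of Theorem 1

**Step 1) Compression.** For $i\ge1$, let $r_i^t=\|g_i^t-v_i^t\|_{\rm rms}$, so $r_i^0=0$. For $t\ge1$, update (3), Assumption 3 and Lemma 3 give
$$r_i^t\le\rho\,\|v_i^t-g_i^{t-1}\|_{\rm rms}\le\rho\,r_i^{t-1}+3\rho M_i\eta_{t-1}.$$
Multiply by $\gamma_t$, use $\gamma_t\le\gamma_{t-1}$ in the first term on the right, and sum. The finite quantity $R_i=\sum_{t=0}^{T-1}\gamma_tr_i^t$ then satisfies $R_i\le\rho R_i+3\rho M_i\sum_{t=1}^{T-1}\gamma_t\eta_{t-1}$, that is,
$$R_i\le3\kappa M_i\sum_{t=1}^{T-1}\gamma_t\eta_{t-1}. \tag{8}$$

**Step 2) Descent.** The direction $u=g^t/\|g^t\|$ satisfies
$$\langle\nabla f(x^t),u\rangle\ge\|g^t\|-\|g^t-\nabla f(x^t)\|\ge\|\nabla f(x^t)\|-2\|g^t-\nabla f(x^t)\|.$$
By (1) and (c),
$$\gamma_t\|\nabla f(x^t)\|\le f(x^t)-f(x^{t+1})+\frac L2\gamma_t^2+2\gamma_t\|g^t-\nabla f(x^t)\|.$$
Lemma 3 for client $0$ gives $\mathbb E\|g^t-\nabla f(x^t)\|\le M_0\sqrt{\eta_{t-1}}+\frac1n\sum_{i=1}^nr_i^t$. Let $S=\sum_{t=0}^{T-1}\gamma_t$. Taking expectations, summing over $t$ and applying (8), we obtain
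$$S\,\mathbb E\|\nabla f(\tilde x_T)\|\le\Delta_0+\frac L2\sum_{t=0}^{T-1}\gamma_t^2+2M_0\sum_{t=0}^{T-1}\gamma_t\sqrt{\eta_{t-1}}+6\kappa\bar M\sum_{t=1}^{T-1}\gamma_t\eta_{t-1}. \tag{9}$$

**Step 3) Summation.** Let $Q=\sum_{t=1}^{T-1}\gamma_t^2$. Since $\eta_{t-1}\le2^{2/3}\gamma_t/\gamma_0$ and $\sum_{k=1}^T1/k\le1+\log T$, the right side of (9) is at most
$$\Delta_0+\frac L2(\gamma_0^2+Q)+2^{4/3}\gamma_0M_0(1+\log T)+6\cdot2^{2/3}\kappa\bar M\,\frac Q{\gamma_0}.$$
Moreover, $S\ge T\gamma_{T-1}=\gamma_0T^{1/3}$, and
$$Q\le\gamma_0^2\int_1^Ty^{-4/3}\,dy=\frac{\gamma_0^2}{T^{1/3}}\int_1^Ty^{-2/3}\,dy\le\frac{\gamma_0S}{T^{1/3}}.$$
Dividing by $S$ and using $2^{4/3}<3$ and $6\cdot2^{2/3}<10$ proves (4). ■

### D.2. Proof of Corollary 2

For $T\ge2$ we have $\log T\ge3/5$, so $3M_0(1+\log T)\le8M_0\log T$. This gives the two logarithmic terms with $D_1=1$ and $D_2=4$. The remaining terms of (4) are covered by
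$$\Delta_0\le\mathbb E[V_0],\qquad\gamma_0L\le\tfrac32\gamma_0L,\qquad10\kappa\bar M\le12\kappa\gamma_0(\sigma_h+\bar L)+24\kappa\sigma_g .$$

For $T=1$ the output is $x^0$. Applying (c) to a step of length $\gamma_0$ along $-\nabla f(x^0)$ gives $\|\nabla f(x^0)\|\le\Delta_0/\gamma_0+\gamma_0L/2$, which implies the claim. ■

**Remark 4** The derivation of (9) uses the stepsizes only through (5) and their monotonicity. It therefore also covers Algorithm 1 run with the stepsize $\gamma_0\eta_t$ of [2]. That stepsize lies between $\gamma_t$ and $2^{2/3}\gamma_t$, so (4) holds for it with the right side multiplied by $2^{4/3}$. Since $\kappa\le2/\alpha$, this implies the rate in [2, Theorem 3], which is stated with $1/\alpha^2$, for the initialization used here.
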